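\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,upgreek,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{H\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Sl}{\mathsf{S}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\Wl}{\mathcal{W}}
\newcommand{\nmix}{n_{\mathrm{mix}}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
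\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}

\title{Moreau--Yosida regularisation can destroy the spectral gap:\\ sharp bounds for proximal Langevin Monte Carlo on a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Moreau--Yosida unadjusted Langevin algorithm (MYULA) replaces a log-concave law $\pi$ on a convex body by a smooth law $\pi^\lambda$, and uses a stepsize $\gamma$ at most of order $\lambda$. Increasing $\lambda$ is expected to buy speed at the price of bias. This presumes that $\pi^\lambda$ keeps the spectral gap of $\pi$, and we show that it need not. Among uniform laws on isotropic convex bodies of $\R^d$, and for all $\lambda\le1$, the largest Poincar\'e constant of $\pi^\lambda$ is of order $1+d^2\lambda$, and the largest Wasserstein distance of any fixed order between $\pi$ and $\pi^\lambda$ is of order $d\sqrt\lambda$. The upper bounds extend to non-uniform and non-isotropic targets. We also determine the worst-case mixing time of MYULA from a warm start, up to logarithms, when $\gamma/\lambda$ is below a universal constant. On a single isotropic body, the chain needs $\tilde\Omega(d^2)$ iterations for every $\lambda\le 1$.
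\end{abstract}

\section{Introduction}

Bayesian models with positivity, order or norm constraints lead to log-concave distributions $\pi$ supported on a convex body $\K\subset\R^d$, and so do algorithms for computing volumes. Langevin algorithms must be modified to handle the boundary. One option is to project each iterate \cite{BEL18,Leh23}. Another, due to Durmus, Moulines and Pereyra \cite{DMP18}, is to replace the constraint by the penalty $\dist(x,\K)^2/(2\lambda)$ and to target the resulting law $\pi^\lambda$. Brosse, Durmus, Moulines and Pereyra \cite{BDMP17} compared $\pi^\lambda$ with $\pi$ by means of Steiner's formula and proved that this method has polynomial complexity.

The stepsize has to be $O(\lambda)$. If the Langevin diffusion for $\pi^\lambda$ relaxed as fast as the one for $\pi$, the cost of reaching equilibrium would therefore decrease like $1/\lambda$. This is what happens on a cube, and it would happen on every body if $\pi$ were smoothed by Gaussian convolution. Does the Moreau--Yosida regularisation also preserve the spectral gap? We have not found this question in the literature. The answer is negative, and the worst-case loss can be computed up to a constant. Beyond $\lambda=d^{-2}$ it cancels the whole gain in stepsize.

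Section~\ref{sec:myula} gives the setting, the two main theorems and their relation to earlier work. Section~\ref{sec:dist} studies $\pi^\lambda$, and Section~\ref{sec:conv} studies the Markov chain. Section~\ref{sec:proofs} collects the proofs.

\section{MYULA and its regularised target}\label{sec:myula}

\subsection{Presentation of MYULA}

Let $\K\subset\R^d$ be a convex body, $P_\K$ the Euclidean projection onto $\K$, and $\zeta(x)=x-P_\K(x)$. For $f:\R^d\to\R$ and $\lambda>0$, define
\[
\pi\propto \e^{-f}\mathbf 1_\K\,,\qquad U^\lambda=f+\|\zeta\|^2/(2\lambda)\,,\qquad \pi^\lambda\propto\e^{-U^\lambda}\,.
\]
The function $\|\zeta\|^2/2$ is convex, and its gradient $\zeta$ is $1$-Lipschitz. MYULA with stepsize $\gamma$ is the chain
\begin{equation}\label{eq:myula}
X_{i+1}=X_i-\gamma\nabla U^\lambda(X_i)+\sqrt{2\gamma}\,Z_{i+1}\,,
\end{equation}
where the $Z_i$ are independent standard Gaussian vectors. Its kernel is denoted by $R_\gamma$.

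\begin{assumption}\label{H1}
$f$ is convex, $\nabla f$ is $L_f$-Lipschitz, and $\Delta=\max_\K f-\inf_{\R^d}f$ is finite.
\end{assumption}

\begin{assumption}\label{H2}
$\pi$ has mean $0$, and $\mathrm I\preceq\Cov(\pi)\preceq\sigma^2\mathrm I$.
\end{assumption}

H\ref{H2} always holds after a translation and a dilation, with $\sigma^2$ the condition number of the covariance. We set $N=d+\Delta$, and we let $\mathrm B(x_0,r)$ be a largest ball contained in $\K$. The body is \emph{isotropic} if H\ref{H2} holds with $f=0$ and $\sigma=1$. It is \emph{unconditional} if it is invariant under sign changes of the coordinates.

The letters $c,C$ denote positive universal constants that may change from line to line. We write $W_p$ for the Wasserstein distance of order $p$, and $\tv{\mu-\nu}=2\sup_A|\mu(A)-\nu(A)|$. The Poincar\'e constant $\CP(\mu)$ is the least constant such that $\Var_\mu(\varphi)\le\CP(\mu)\,\mu(\|\nabla\varphi\|^2)$ for all Lipschitz $\varphi$. It is the inverse spectral gap of the Langevin diffusion for $\mu$.

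We use four known facts about a log-concave probability measure $\mu$ on $\R^d$.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} $\CP(\mu)\le C\|\Cov(\mu)\|_{\mathrm{op}}$. This is the Kannan--Lov\'asz--Simonovits bound, proved in the recent preprints \cite[Theorem 1.1]{BKL26} and \cite[Theorem 1.1]{BK26}, and in one by Song and Zhang.
\item\label{F2} If $X\sim\mu$ has mean $0$ and covariance $\mathrm I$, then $\|\E[\ps{X}{v}XX^{\top}]\|_{\mathrm{HS}}\le2\sqrt2\,\|v\|$ for all $v$ \cite[Theorem 1.2 and proof of Theorem 1.1]{Let26}.
\item\label{F3} If $\varphi$ is $1$-Lipschitz and $\mu(\varphi)=0$, then $\mu(\e^{a\varphi})\le3$ for $0\le a\le\CP(\mu)^{-1/2}$ \cite{BL97}.
\item\label{F4} If $\varphi$ is bounded and Lipschitz with median $0$, then $\|\varphi\|_{L^q(\mu)}\le C\,\CP(\mu)^{1/2}\|\nabla\varphi\|_{L^q(\mu)}$ for $q\in[1,2]$. The case $q=1$ is the Buser--Ledoux inequality \cite{Led04}. The others follow by applying it to $\operatorname{sign}(\varphi)|\varphi|^q$.
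\end{enumerate}

\begin{lemma}\label{lem:geom}
Assume H\ref{H1} and H\ref{H2}. Then $r\ge1$ and $\diam\K\le C\sigma N$.
\end{lemma}
\begin{proof}See Section~\ref{pf:geom}.\end{proof}

\subsection{Context and contributions}

The uniform law on an isotropic body has a Poincar\'e constant of order one, by \ref{F1}. The first theorem says how far the regularisation can take it from there.

\begin{theorem}\label{thm:static}
Let $f=0$, $d\ge1$, $\lambda\in(0,1]$ and $p\ge1$. With suprema taken over all isotropic convex bodies of $\R^d$,
\begin{gather*}
c\,(1+d^2\lambda)\le\sup_\K\CP(\pi^\lambda)\le C\,(1+d^2\lambda)\,,\\
c\,d\sqrt\lambda\le\sup_\K W_p(\pi,\pi^\lambda)\le C\,p\,d\sqrt\lambda\,.
\end{gather*}
Both lower bounds hold for unconditional bodies.
\end{theorem}

Theorem~\ref{thm:static} follows from Propositions~\ref{prop:upper} and~\ref{prop:lower}. The lower bounds are elementary and use none of \ref{F1}--\ref{F4}. Since $\nabla U^\lambda$ is $\lambda^{-1}$-Lipschitz, the condition number of $\pi^\lambda$ is $\CP(\pi^\lambda)/\lambda$, and its worst value is of order $\lambda^{-1}+d^2$. By contrast, $\pi*\mathcal N(0,\lambda\mathrm I)$ is just as smooth, has Poincar\'e constant at most $\CP(\pi)+\lambda$, and is within $\sqrt{d\lambda}$ of $\pi$ in $W_2$.

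The same loss affects the algorithm. For $f=0$ and $\gamma\le\lambda/2$, the kernel $R_\gamma$ has a unique invariant law $\pi^\lambda_\gamma$. Define the mixing time from a warm start by
\[
\nmix=\min\big\{n:\ \tv{\mu R_\gamma^n-\pi^\lambda_\gamma}\le1/5\ \text{ for every probability measure }\mu\le4\pi\big\}\,.
\]

\begin{theorem}\label{thm:mixing}
Let $f=0$ and $d\ge2$.
\begin{enumerate}[label=\alph*)]
\item For every isotropic convex body, every $\lambda\in(0,1]$ and every $\gamma\le\lambda/2$, we have $\nmix\le C(1+d^2\lambda)/\gamma$.
\item There is an isotropic convex body of $\R^d$ such that, for every $\lambda\in(0,1]$ and every $\gamma\le c\lambda$,
\[
\nmix\ge\frac{c\,(1+d^2\lambda)}{\gamma\,\log^4(d/\gamma)}\,,\qquad\text{and in particular}\qquad\nmix\ge\frac{c\,d^2}{\log^4d}\,.
\]
\end{enumerate}
\end{theorem}

The proof, in Section~\ref{pf:mixing}, combines Propositions~\ref{prop:mixup} and~\ref{prop:mixlow}. Part b) concerns the convergence of the chain to its own equilibrium. It is not a lower bound on the cost of approximating $\pi$. Its constant $c$ is small, so it does not cover the choice $\gamma=\lambda/2$ made in the experiments of \cite{BDMP17}.

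Earlier analyses do not separate the relaxation time of $\pi^\lambda$ from that of $\pi$. In \cite{BDMP17} it is controlled by the radius $R$ of a ball containing $\K$, or by strong convexity of $f$. Recent bounds for MYULA such as \cite{XZ26} assume that $f$ is strongly convex and that the non-smooth term is Lipschitz, which excludes indicators. The closest result to Theorem~\ref{thm:mixing} is that of Altschuler and Talwar \cite{AT23}. They show that the projected Langevin chain has worst-case mixing time of order $(\diam\K)^2/\gamma$ from an arbitrary starting point. In Theorem~\ref{thm:mixing} the start is warm and $\pi$ has a spectral gap of order one, so the slowdown comes from the regularisation.

The distance between $\pi$ and $\pi^\lambda$ has received more attention; see Table~\ref{tab}. For $f=0$ and $\lambda\lesssim r^2/d^2$, \cite[Proposition 5]{BDMP17} gives $W_1\lesssim Rd\sqrt\lambda/r$. For larger $\lambda$, the bound given there grows exponentially in $d\sqrt\lambda$ on the cube. Higher orders were treated in \cite{GHZ24} and then by Yu, Zhang and Yu \cite{YZY24}. The latter obtain the rate $\lambda^{1/(2p)+1/(2d)}$, with a constant that is exponential in $d$, and a lower bound of order $\sqrt\lambda$ in fixed dimension. Proposition~\ref{prop:upper} closes this gap for every $p$. It also replaces $R$ by the largest standard deviation $\sigma$, which gains a factor of at least $\sqrt d$ on every isotropic body. The remaining factor $d$ is not seen on the cube, where $W_2\le C\sqrt{d\lambda}$, but Proposition~\ref{prop:lower} shows that it is needed.

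\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
 & order & range of $\lambda$ & bound on $W_p(\pi,\pi^\lambda)$\\ \hline
\cite{BDMP17} & $p=1$ & $\lambda\lesssim r^2/d^2$ & $CR\,d\sqrt\lambda/r$, where $R\ge\sqrt d$\\ \hline
\cite{GHZ24} & $p=2$ & $\lambda$ small & $\tilde O(\lambda^{1/8})$ for fixed $\K$\\ \hline
\cite{YZY24} & $1/p+1/d<1$ & $\lambda$ small & $O(\lambda^{1/(2p)+1/(2d)})$ for fixed $\K$\\ \hline
Proposition~\ref{prop:upper} & $p\ge1$ & $\lambda\le r^2/d^2$ & $Cp\,d\sqrt\lambda/r$\\ \hline
Theorem~\ref{thm:static} & $p\ge1$ & $\lambda\le1$ & $Cp\,d\sqrt\lambda$, sharp in $d$ and $\lambda$\\ \hline
\end{tabular}
\caption{Regularisation error for the uniform law on an isotropic convex body.}\label{tab}
\end{table}

\section{Distance to $\pi$ and spectral gap of $\pi^\lambda$}\label{sec:dist}

\subsection{Upper bounds}

For $f=0$, the normalising constant of $\pi^\lambda$ determines $\tv{\pi-\pi^\lambda}$ \cite{BDMP17}. It says how much mass leaves $\K$, but not where this mass goes. To locate it, we bound the normalising constant after an arbitrary Lipschitz tilt. Set
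\[
\rho=\|\zeta\|/\sqrt\lambda\,,\qquad w=(\rho^2+2)^{1/2}\,.
\]

\begin{lemma}\label{lem:tilt}
Assume H\ref{H1} and H\ref{H2}. Let $\varphi$ be Lipschitz, $N_\varphi=N+\Lip(\varphi)\diam\K$, and let $\nu$ be the probability measure proportional to $\exp(\varphi\circ P_\K-U^\lambda)$.
\begin{enumerate}[label=\alph*)]
\item For every bounded Lipschitz function $h\ge0$,
\[
r\lambda^{-1/2}\,\nu(h\rho^2)\le N_\varphi\,\nu(hw)+\nu\big(\|\nabla h\|\,\|x-x_0\|\,w\big)\,.
\]
\item $\nu(\rho^2)\le N_\varphi\,(32\sqrt\lambda+4L_f\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Section~\ref{pf:tilt}.\end{proof}

The two parts give the two terms of the minimum
\[
\ell(\lambda)=\min\Big\{\frac{N\sqrt\lambda}{r}+\frac{N^2\lambda}{r^2}\,,\ \ N\sqrt\lambda+(1+L_f)N\lambda\Big\}\,.
\]

\begin{proposition}\label{prop:upper}
Assume H\ref{H1} and H\ref{H2}, and let $\lambda>0$.
\begin{enumerate}[label=\alph*)]
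\item If $\varphi$ is $1$-Lipschitz and $\pi(\varphi)=0$, then $\log\pi^\lambda(\e^{c\varphi/\sigma})\le C(1+\ell(\lambda))$.
\item $\CP(\pi^\lambda)\le C\sigma^2(1+\ell(\lambda))^2$.
\item For all $p\ge1$, $W_p(\pi,\pi^\lambda)\le Cp\,\sigma\,\ell(\lambda)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Section~\ref{pf:upper}.\end{proof}

For $f=0$ and $\lambda\le1$ we have $\ell(\lambda)\le2d\sqrt\lambda$, which gives the upper bounds of Theorem~\ref{thm:static}.

\subsection{Lower bounds}\label{sec:lower}

From now on $f=0$. The examples rest on a competition between two ways of enlarging a cube: adding a small ball, and dilating it. The parameters can be chosen so that the first gives the larger volume, while the second gives the larger volume after regularisation.

Let $\Q=[-1/2,1/2]^k$, let $\B$ be the unit ball of $\R^k$, and let $m$ be an integer with $2\le m\le k/8$. Define
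\begin{equation}\label{eq:slices}
\Sl_u=\Big(1+\frac uk\Big)\Q+\frac{16\sqrt m\,(m-u)}{k}\,\B\,,\qquad u\in[0,m]\,.
\end{equation}
Let $\Q_*=(1+(m-1)/k)\Q$ and $\Sl^{(j)}=\bigcup_{m-j\le u\le m-j+1}\Sl_u$ for $j=1,\dots,m$. For $A\subset\R^k$, set
\[
\Wl_t(A)=\int_{\R^k}\e^{-\uppi\dist(y,A)^2/t^2}\,\dd y\,,\qquad\text{so that}\quad\Wl_t(a\Q)=(a+t)^k\,.
\]
We fix $c_0=10^{-5}$.

\begin{lemma}\label{lem:slices}
\begin{enumerate}[label=\alph*)]
\item For $u\in[0,m]$, $\Q\subset\Sl_u\subset2\sqrt k\,\B$ and $\e^{-Cu}\le\Vol(\Sl_u)/\Vol(\Sl_0)\le\e^{-u}$.
\item If $t\le8$ and $m\le2c_0kt$, then $\Wl_t(\Sl^{(j)})\le\e^{2-j/40}\,\Wl_t(\Q_*)$ for $j=1,\dots,m$.
\end{enumerate}
\end{lemma}
\begin{proof}See Section~\ref{pf:slices}.\end{proof}

Thus volume favours $u=0$, while regularised volume favours $u=m$. Consider the unconditional body
\begin{equation}\label{eq:static}
\operatorname{conv}\big(\Sl_0\times\{0\}\,,\ \Sl_m\times[-m,m]\big)=\{(y,s):\ y\in\Sl_u\text{ for some }u\in[|s|,m]\}\,.
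\end{equation}
The long box $\Sl_m\times[-m,m]$ holds an exponentially small part of its volume, and $s$ is of order one under $\pi$. After regularisation the box dominates, and $s$ spreads over a length of order $m$. This occurs for $m$ as large as $c\,d\sqrt\lambda$.

\begin{proposition}\label{prop:lower}
Let $d\ge1$ and $\lambda\in(0,1]$. Each of the following holds for some unconditional isotropic convex body of $\R^d$.
\begin{enumerate}[label=\alph*)]
\item One coordinate has variance at least $c(1+d^2\lambda)$ under $\pi^\lambda$.
\item $W_1(\pi,\pi^\lambda)\ge c\,d\sqrt\lambda$.
\end{enumerate}
\end{proposition}
\begin{proof}See Section~\ref{pf:lower}.\end{proof}

A Metropolis correction does not restore the gap. Using the coordinate in a) as a test function, any $\pi^\lambda$-reversible chain whose mean square step in this coordinate is $O(\lambda)$ has spectral gap $O(d^{-2})$.

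\section{Convergence analysis of MYULA}\label{sec:conv}

Set $\theta=\gamma/\lambda\le1/2$ and $\lambda'=\lambda/(1-\theta)$. Since $f=0$, \eqref{eq:myula} reads
\[
X_{i+1}=\Phi(X_i)+\sqrt{2\gamma}\,Z_{i+1}\,,\qquad\Phi=(1-\theta)\,\mathrm{Id}+\theta P_\K\,,
\]
and $\Phi$ is $1$-Lipschitz. Write $\mathcal Z_\lambda(\K)=\int\e^{-\dist(x,\K)^2/(2\lambda)}\dd x$. The next lemma transfers estimates from the regularised laws to the invariant law of the chain. It adapts the argument of \cite{DMM19}.

\begin{lemma}\label{lem:KL}
For any convex body $\K$, the kernel $R_\gamma$ has a unique invariant law $\pi^\lambda_\gamma$, and
\[
\KL(\pi^\lambda_\gamma\,|\,\pi^{\lambda'})\le\log\big(\mathcal Z_{\lambda'}(\K)/\mathcal Z_\lambda(\K)\big)\,.
\]
Under H\ref{H2}, the right-hand side is at most $32\,\theta d\sqrt\lambda$.
\end{lemma}
\begin{proof}See Section~\ref{pf:KL}.\end{proof}

\subsection{Upper bound on the mixing time}

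\begin{proposition}\label{prop:mixup}
Assume H\ref{H2}, $\lambda\le1$ and $\gamma\le\lambda/2$. Then $W_1(\pi,\pi^\lambda_\gamma)\le C\sigma(1+d\sqrt\lambda)$. Moreover, for every initial law $\mu$ and every $n\ge1$,
\[
\tv{\mu R_\gamma^n-\pi^\lambda_\gamma}\le\frac{W_1(\mu,\pi)+C\sigma(1+d\sqrt\lambda)}{\sqrt{2\gamma n}}\,.
\]
\end{proposition}
\begin{proof}See Section~\ref{pf:mixup}.\end{proof}

\subsection{Lower bound on the mixing time}

To follow the trajectories of the chain, it is convenient to keep the parameter $u$ of \eqref{eq:slices} as a coordinate. With $k=d-2$, let $\K_{d,m}$ be the isotropic position of the convex body
\begin{equation}\label{eq:dynamic}
\{(y,u,s):\ 0\le u\le m\,,\ y\in\Sl_u\,,\ |s|\le u\}\,.
\end{equation}

\begin{proposition}\label{prop:mixlow}
Let $\lambda\le1$ and $\gamma\le c\lambda$. Let $m$ be an integer such that $c_0k\sqrt\lambda/2\le m\le c_0k\sqrt\lambda$ and $m\ge C\log(d/\gamma)$. For $\K=\K_{d,m}$, we have $W_1(\pi,\pi^\lambda_\gamma)\ge cm$ and
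\[
\tv{\pi R_\gamma^n-\pi^\lambda_\gamma}\ge\frac14\qquad\text{for all}\quad n\le\frac{c\,m^2}{\gamma\log(d/\gamma)}\,.
\]
\end{proposition}
\begin{proof}See Section~\ref{pf:mixlow}.\end{proof}

\section{Proofs}\label{sec:proofs}

Under H\ref{H1} we normalise $\inf f=0$. Then $0\le f\le\Delta$ on $\K$ and $\|\nabla f\|^2\le2L_ff$ on $\R^d$. Under H\ref{H2} we fix $a=c/\sigma$ such that, by \ref{F1} and \ref{F3},
\begin{equation}\label{eq:conc}
\pi(\e^{a\varphi})\le3\qquad\text{for all $1$-Lipschitz $\varphi$ with $\pi(\varphi)=0$.}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:geom}}\label{pf:geom}

Let $v$ be a unit vector, $b=\max_{x\in\K}\ps vx$ and $X\sim\pi$. The variable $b-\ps vX$ is nonnegative and log-concave, so its standard deviation is at most its mean $b$ \cite{KPB61}. Hence $b\ge1$, and $\mathrm B(0,1)\subset\K$.

Next let $z\in\K\setminus\{0\}$ and $v=z/\|z\|$. Restricting the integral in \eqref{eq:conc} to $(\K+z)/2$ and using Jensen's inequality,
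\[
3\ge\pi(\e^{a\ps vx})\ge2^{-d}\e^{-\Delta}\,\pi\big(\e^{a(\ps vx+\|z\|)/2}\big)\ge2^{-d}\e^{-\Delta}\e^{a\|z\|/2}\,.
\]
Therefore $\|z\|\le C\sigma N$.

\subsection{Proof of Lemma~\ref{lem:tilt}}\label{pf:tilt}

Let $V=U^\lambda-\varphi\circ P_\K$. It is locally Lipschitz, $\nabla V$ grows at most linearly, and $\nu$ has Gaussian tails. So for every locally Lipschitz vector field $G$ such that $G$ and $DG$ grow at most polynomially,
\begin{equation}\label{eq:ipp}
\nu(\dv G)=\nu(\ps{\nabla V}{G})\,.
\end{equation}
The projection is constant along outer normal rays, so $\nabla(\varphi\circ P_\K)$ is orthogonal to $\zeta$ almost everywhere. For $z\in\K$, this gives $|\ps{\nabla(\varphi\circ P_\K)(x)}{x-z}|\le\Lip(\varphi)\diam\K$. Convexity gives $\ps{\nabla f(x)}{x-z}\ge f(x)-\Delta$. Hence, for almost every $x$ and all $z\in\K$,
\begin{equation}\label{eq:mono}
\ps{\nabla V(x)}{x-z}\ge f(x)+d-N_\varphi+\lambda^{-1}\ps{\zeta(x)}{x-z}\,,\qquad\ps{\zeta(x)}{x-z}\ge0\,.
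\end{equation}

a) Apply \eqref{eq:ipp} to $G=hw\,(x-x_0)$. Since $\nabla w=\zeta/(\lambda w)$, \eqref{eq:mono} yields
\[
\lambda^{-1}\nu\big(h\,(w-w^{-1})\ps{\zeta}{x-x_0}\big)\le N_\varphi\,\nu(hw)+\nu\big(w\ps{\nabla h}{x-x_0}\big)\,.
\]
We have $(w-w^{-1})^2=\rho^2+w^{-2}\ge\rho^2$. Taking $z=x_0+r\zeta/\|\zeta\|$ in \eqref{eq:mono} gives $\ps\zeta{x-x_0}\ge r\sqrt\lambda\,\rho$. The claim follows.

b) We first construct a smooth map $F:\R^d\to\K$, with bounded derivative, such that
\begin{equation}\label{eq:F}
DF(0)\succeq\mathrm I/2\,,\qquad\|DF(v)-DF(0)\|_{\mathrm{HS}}\le\|v\|/2\quad\text{for all }v\,.
\end{equation}
The construction controls the covariance of exponential tilts through third moments, in the spirit of \cite{EK11}. Let $\Lambda(\eta)=\log\pi(\e^{\ps\eta x})$. Then $\nabla\Lambda(\eta)\in\K$ and $A=\nabla^2\Lambda(\eta)$ are the mean and covariance of the log-concave law proportional to $\e^{\ps\eta x}\pi$. The map $\eta\mapsto\eta+\nabla\Lambda(\eta)$ is the gradient of a smooth strongly convex function, hence a diffeomorphism of $\R^d$. Let $\eta(v)$ be its inverse, and set
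\[
F(v)=\nabla\Lambda(\eta(v))=v-\eta(v)\,,\qquad\text{so that}\quad DF=\mathrm I-(\mathrm I+A)^{-1}\,.
\]
By H\ref{H2}, $\eta(0)=0$ and $DF(0)\succeq\mathrm I/2$. Let $X$ follow the tilted law, and put $Y=A^{-1/2}(X-\E X)$ and $B=A^{1/2}(\mathrm I+A)^{-1}$. Third derivatives of $\Lambda$ are centred third moments, so the derivative of $DF$ in a direction $v'$ equals
\[
B\,\E\big[\ps{Y}{Bv'}\,YY^\top\big]\,B\,.
\]
Since $\|B\|_{\mathrm{op}}\le1/2$, \ref{F2} bounds its Hilbert--Schmidt norm by $2\sqrt2\,\|v'\|/8\le\|v'\|/2$. This proves \eqref{eq:F}.

If $G$ is Lipschitz and takes its values in $\K$, then \eqref{eq:ipp} applied to $x-G$ and \eqref{eq:mono} give
\begin{equation}\label{eq:divG}
\nu(\dv G)+\nu(f)\le N_\varphi\,.
\end{equation}
A constant $G$ gives $\nu(\|\nabla f\|^2)\le2L_fN_\varphi$. Let $T=D\zeta$. Almost everywhere, $T$ is symmetric and $0\preceq T\preceq\mathrm I$, so $\|T\|_{\mathrm{HS}}^2\le\Tr T$. By \eqref{eq:ipp} applied to $\zeta$ and Young's inequality,
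\begin{equation}\label{eq:trace}
\nu(\Tr T)=\nu(\rho^2)+\nu(\ps{\nabla f}{\zeta})\ge\nu(\rho^2)/2-\lambda L_fN_\varphi\,.
\end{equation}
Finally take $G=F(\beta\zeta)$ with $\beta=1/(2\sqrt\lambda)$, so that $\|\beta\zeta\|=\rho/2$. By \eqref{eq:F},
\[
\dv G=\beta\Tr\big(DF(\beta\zeta)\,T\big)\ge\beta\Big(\frac{\Tr T}2-\frac\rho4\sqrt{\Tr T}\Big)\ge\frac\beta4\Big(\Tr T-\frac{\rho^2}4\Big)\,.
\]
With \eqref{eq:divG} and \eqref{eq:trace}, we obtain $8\sqrt\lambda\,N_\varphi\ge\nu(\rho^2)/4-\lambda L_fN_\varphi$, which is b).

\subsection{Proof of Proposition~\ref{prop:upper}}\label{pf:upper}

a) For an $a$-Lipschitz function $\psi$, let $J_\lambda(\psi)=\int\exp(\psi\circ P_\K-U^\lambda)$. As $\lambda\downarrow0$, it decreases to $J_0(\psi)=\int_\K\e^{\psi-f}$. In the notation of Lemma~\ref{lem:tilt},
\begin{equation}\label{eq:deriv}
\partial_\lambda\log J_\lambda(\psi)=\nu(\rho^2)/(2\lambda)\,,
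\end{equation}
and $N_\psi\le CN$ by Lemma~\ref{lem:geom}. Put $b=N_\psi\sqrt\lambda/r$. Lemma~\ref{lem:tilt}-a) with $h=1$ gives $\nu(\rho^2)\le b\,(\nu(\rho^2)+2)^{1/2}$, whence $\nu(\rho^2)\le b^2+\sqrt2\,b$. Integrating \eqref{eq:deriv} once with this bound and once with Lemma~\ref{lem:tilt}-b), we get
\begin{equation}\label{eq:J}
J_0(\psi)\le J_\lambda(\psi)\le\e^{C\ell(\lambda)}J_0(\psi)\,.
\end{equation}
Now $a\varphi\le a\varphi\circ P_\K+a\|\zeta\|\le a\varphi\circ P_\K+a^2\lambda+\|\zeta\|^2/(4\lambda)$. By \eqref{eq:J} and \eqref{eq:conc},
\[
\pi^\lambda(\e^{a\varphi})\le\e^{a^2\lambda}J_{2\lambda}(a\varphi)/J_0(0)\le3\exp\big(a^2\lambda+C\ell(2\lambda)\big)\,.
\]
We have $\ell(2\lambda)\le2\ell(\lambda)$. Also $a^2\lambda\le C\ell(\lambda)$, because $r\le C\sigma N$ and $\sigma,N\ge1$. This proves a).

b) Apply a) to $\pm\ps vx$ with $\|v\|=1$. Markov's inequality then gives $\pi^\lambda(\ps vx^2)\le C\sigma^2(1+\ell(\lambda))^2$. Since $\pi^\lambda$ is log-concave, \ref{F1} concludes.

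c) We may assume $p\ge2$. Suppose first that $\ell(\lambda)\ge1$. Let $A,A'$ be sets with $\pi(A)\ge\varepsilon$ and $\pi^\lambda(A')\ge\varepsilon$, and let $\varphi=\dist(\cdot,A)$. By \eqref{eq:conc} and a),
\[
\varepsilon\,\e^{a\pi(\varphi)}\le3\,,\qquad\varepsilon\,\e^{a\{\dist(A,A')-\pi(\varphi)\}}\le\e^{C\ell(\lambda)}\,.
\]
Hence $\dist(A,A')\le D(\varepsilon):=C\sigma\{\ell(\lambda)+\log(1/\varepsilon)\}$. Let $g,h$ be bounded continuous functions with $g(x)+h(y)\le\|x-y\|^p$. Let $g^*,h^*$ be their nonincreasing rearrangements on $(0,1)$, under $\pi$ and $\pi^\lambda$ respectively. Taking $A=\{g\ge g^*(\varepsilon)\}$ and $A'=\{h\ge h^*(\varepsilon)\}$ shows that $g^*(\varepsilon)+h^*(\varepsilon)\le D(\varepsilon)^p$. Integration in $\varepsilon$ and Kantorovich duality give
\[
W_p(\pi,\pi^\lambda)\le\|D\|_{L^p(0,1)}\le C\sigma(\ell(\lambda)+p)\le Cp\,\sigma\ell(\lambda)\,.
\]

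Suppose now that $\ell(\lambda)\le1$. Since $r\ge1$, we have $N\sqrt\lambda/r\le\ell(\lambda)\le 1$. For $0<t\le\sqrt\lambda$, let $\mu_t=\pi^{t^2}$, and define $\rho,w$ with $t^2$ in place of $\lambda$. Let $q=p/(p-1)$. All norms below are taken under $\mu_t$.

By \eqref{eq:J}, $\mu_t(\e^{\rho^2/4})=J_{2t^2}(0)/J_{t^2}(0)\le C$, so $\|w\|_{2p}\le C\sqrt p$. By Lemma~\ref{lem:geom}, $t\le r/N\le C\sigma$ and $\|x-x_0\|\le C\sigma(N+w)$. Let $\varphi$ be bounded and Lipschitz, and let $h$ be the absolute difference between $\varphi$ and its median under $\mu_t$. By b) and \ref{F4}, $\|h\|_q\le C\sigma\|\nabla\varphi\|_q$. We apply Lemma~\ref{lem:tilt}-a), without tilt, to $h$ and to $1$:
\begin{align*}
|\partial_t\mu_t(\varphi)|=t^{-1}|\Cov_{\mu_t}(\varphi,\rho^2)|&\le t^{-1}\{\mu_t(h\rho^2)+\mu_t(h)\mu_t(\rho^2)\}\\
&\le r^{-1}\big\{2N\|w\|_p\|h\|_q+C\sigma\|(N+w)w\|_p\|\nabla\varphi\|_q\big\}\le v\,\|\nabla\varphi\|_q\,,
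\end{align*}
where $v=Cp\,\sigma N/r$.

This bounds the speed of $t\mapsto\mu_t$ in $W_p$, by the duality argument of \cite{Kuw10}. Indeed, the Hopf--Lax function $\varphi_\tau(x)=\inf_y\{\varphi(y)+\|x-y\|^p/(p\tau^{p-1})\}$ is bounded and Lipschitz, and satisfies $\partial_\tau\varphi_\tau=-\|\nabla\varphi_\tau\|^q/q$ almost everywhere. Fix $t_0\in(0,\sqrt\lambda)$ and let $t(\tau)=t_0+\tau(\sqrt\lambda-t_0)$. For almost every $\tau\in(0,1)$,
\[
\partial_\tau\{\mu_{t(\tau)}(\varphi_\tau)\}\le v\sqrt\lambda\,\|\nabla\varphi_\tau\|_q-\|\nabla\varphi_\tau\|_q^q/q\le(v\sqrt\lambda)^p/p\,.
\]
Integrating and taking the supremum over $\varphi$ gives $W_p(\mu_{t_0},\pi^\lambda)\le v\sqrt\lambda$. As $t_0\to0$, $\mu_{t_0}$ converges weakly to $\pi$. By lower semicontinuity, $W_p(\pi,\pi^\lambda)\le v\sqrt\lambda\le Cp\,\sigma\ell(\lambda)$.

\subsection{Proof of Lemma~\ref{lem:slices}}\label{pf:slices}

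a) The inclusions follow from $m\le k/8$. Let $b=16m^{3/2}/k$, and let $\kappa_j$ be the volume of the unit ball of $\R^j$. Steiner's formula for the cube gives
\[
\Vol(\Sl_u)=\sum_{j=0}^kv_j\,(1-u/m)^j(1+u/k)^{k-j}\,,\qquad v_j=\binom kj\kappa_jb^j\,.
\]
We have $\kappa_j/\kappa_{j-1}=\int_{-1}^1(1-x^2)^{(j-1)/2}\dd x\ge j^{-1/2}$, because the integrand is at least $1/2$ for $|x|<j^{-1/2}$. For $1\le j\le4m$, it follows that $v_j/v_{j-1}\ge(k/2)(4m)^{-3/2}b=1$. Thus $\sum jv_j\ge2m\sum v_j$, and the derivative of $\log\Vol(\Sl_u)$ at $0$ is at most $1-2=-1$. This function is concave by the Brunn--Minkowski inequality, which gives the upper bound.

Concavity and $\Vol(\Sl_m)\ge1$ also give $\Vol(\Sl_u)\ge\Vol(\Sl_0)^{1-u/m}$. With $t=m/k$, we have $\Vol(\Sl_0)\le\e^{\uppi b^2/t^2}\Wl_t(\Q)\le\e^{(256\uppi+1)m}$. The lower bound follows.

b) For $x,\beta\ge0$ and $\varepsilon>0$, we have $(x-\beta)_+^2\ge x^2/(1+\varepsilon)-\beta^2/\varepsilon$. Hence
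\[
\Wl_t(\alpha\Q+\beta\B)\le\e^{\uppi\beta^2/(\varepsilon t^2)}\,\Wl_{t\sqrt{1+\varepsilon}}(\alpha\Q)\le\e^{\uppi\beta^2/(\varepsilon t^2)}(\alpha+t+t\varepsilon/2)^k\,.
\]
Let $\alpha_*=1+(m-1)/k$. The set $\Sl^{(j)}$ is contained in $\alpha\Q+\beta\B$ for $\alpha=\alpha_*+(2-j)/k$ and $\beta=16\sqrt m\,j/k$. The choice $\varepsilon=j/(kt)$ gives
\[
\frac{\Wl_t(\Sl^{(j)})}{\Wl_t(\Q_*)}\le\exp\Big(\frac{256\uppi\,m\,j}{kt}+\frac{2-j/2}{\alpha_*+t}\Big)\le\exp\Big(\frac j{40}+2-\frac j{20}\Big)\,,
\]
since $512\uppi c_0\le1/40$ and $1\le\alpha_*+t\le10$.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{pf:lower}

\paragraph{Normalisation.} The bodies below have coordinates $(y,s)\in\R^k\times\R$, with $k=d-1$. They are invariant under signed permutations of $y$ and under $s\mapsto-s$, so their covariance is $\operatorname{diag}(\sigma_y^2\mathrm I,\sigma_s^2)$. To put them in isotropic position we keep the coordinates and use the norm $(\|y\|^2/\sigma_y^2+s^2/\sigma_s^2)^{1/2}$.

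Each slice at fixed $s$ lies between $\Q$ and $2\sqrt k\,\B$. In particular $y$ has nonnegative entropy, which forces $\sigma_y^2\ge1/(2\uppi\e)$. Hence $1/5\le\sigma_y\le2$. In the variable $y$, the regularisation with parameter $\lambda\le2$ corresponds to $\Wl_t$ with
\begin{equation}\label{eq:t}
t=\sigma_y\sqrt{2\uppi\lambda}\in[\sqrt\lambda/2,\,8]\,.
\end{equation}
We write $h(s)=\int\e^{-U^\lambda(y,s)}\dd y$ for the unnormalised density of $s$ under $\pi^\lambda$. Let $\tau_0$ be a large universal constant.

\paragraph{The case $d\sqrt\lambda\ge\tau_0$.} Take the body \eqref{eq:static} with $m=\lfloor c_0k\sqrt\lambda\rfloor$. For $u\in[j,j+1]$ we have $\Sl_u\subset(1+1/k)\Sl_j$. By Lemma~\ref{lem:slices}-a), the volume of the slice at height $s\in[-m,m]$ therefore lies between $\e^{-C|s|}\Vol(\Sl_0)$ and $C\e^{-|s|}\Vol(\Sl_0)$. Hence $c\le\sigma_s\le C$.

The body contains $\Q_*\times[-m,m]$, so $h\ge\Wl_t(\Q_*)$ on $[-m,m]$. It is contained in $\bigcup_j\Sl^{(j)}\times\R$, so Lemma~\ref{lem:slices}-b) and \eqref{eq:t} give $h\le\sum_j\Wl_t(\Sl^{(j)})\le C\Wl_t(\Q_*)$ everywhere. The density of $s$ under $\pi^\lambda$ is thus even and bounded by $C/m$. It follows that $\Var_{\pi^\lambda}(s)\ge cm^2$ and $\pi^\lambda(|s|)-\pi(|s|)\ge cm-C$. Both claims follow if $\tau_0$ is large enough.

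\paragraph{The case $d\sqrt\lambda\le\tau_0$.} For the cube $[-\sqrt3,\sqrt3]^d$, the law of $x_1$ under $\pi^\lambda$ is a mixture of its law under $\pi$ and of an even law on $\{|x_1|\ge\sqrt3\}$. The second has weight at least $c\sqrt\lambda$. So $\Var_{\pi^\lambda}(x_1)\ge1$ and $\pi^\lambda(|x_1|)-\pi(|x_1|)\ge c\sqrt\lambda$. This proves a), and it proves b) when $d$ is bounded.

For large $d$, set $u=1-|s|$ and take the body $\{(y,s):|s|\le1,\ y\in\Q+(u/k)\B\}$. Let
\[
G(b)=\Vol(\Q+(b/k)\B)=\sum_{j=0}^k\binom kj\kappa_j\,(b/k)^j\,,\qquad b\ge0\,.
\]
The function $G$ is increasing, log-concave and at least $1$. Since $\kappa_j\le6$, $G$ and its derivatives are at most $6\e^b$. Under $\pi$, the density of $u$ is proportional to $G$ on $[0,1]$, so $c\le\sigma_s\le C$. Moreover $(\log G)''(0)\le\uppi-4$. Hence $(\log G)''\le-1/2$ on $[0,2b_0]$ for some universal $b_0\in(0,1)$.

Let $\tau=k\sigma_y\sqrt\lambda\le2\tau_0$, let $\xi$ have density $x\e^{-x^2/2}$ on $\R_+$, and set $g(u)=\E[G(u+\tau\xi)]/G(u)$. On $[0,1]$ we have $1\le g\le C$, and $g$ is nonincreasing by log-concavity. For $0\le u\le u'\le b_0$, using $\e^x-\e^{x'}\ge x-x'$ when $x\ge x'\ge0$,
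\[
g(u)-g(u')\ge-\E\int_u^{u'}\!\!\int_0^{\tau\xi}(\log G)''(b+b')\,\dd b'\,\dd b\ge\frac{u'-u}2\,\E[\min(\tau\xi,b_0)]\ge c\tau(u'-u)\,.
\]
With $u,u'$ independent under $\pi$, we deduce that
\begin{equation}\label{eq:cov}
\frac{\pi(u\,g(u))}{\pi(g(u))}-\pi(u)=\frac{\E[(u-u')(g(u)-g(u'))]}{2\,\pi(g(u))}\le-c\tau\,.
\end{equation}

It remains to compare $h$ with $Gg$. The function $\psi=\dist(y,\Q)-u/k$ is nonpositive on the body, and it is $\sigma_y(1+C/k)$-Lipschitz for the new norm. For $|s|\le1$, the distance to the body therefore lies between $\psi_+/\{\sigma_y(1+C/k)\}$ and $\psi_+/\sigma_y$. By Fubini's theorem,
\[
G(u)g(u)\le h(s)\le\E\big[G\big(u+(1+C/k)\tau\xi\big)\big]\le G(u)g(u)+C\tau/k\,.
\]
The body is contained in $(\Q+\B/k)\times[-1,1]$, so $\int_{|s|>1}h\le C\sqrt\lambda\le C\tau/k$. With \eqref{eq:cov}, this gives $\pi^\lambda(u_+)-\pi(u_+)\le-c\tau+C\tau/k$. The function $u_+$ is $C$-Lipschitz, so b) holds for large $d$.

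\subsection{Proof of Lemma~\ref{lem:KL}}\label{pf:KL}

The kernel has a positive continuous density, and $\|\Phi(x)\|\le(1-\theta)\|x\|+\theta\max_{z\in\K}\|z\|$. By the Foster--Lyapunov criterion, it has a unique invariant law $\mu=\pi^\lambda_\gamma$, with finite second moment. The density of $\mu$ is bounded, so $H(\mu)=\int\mu\log\mu$ is finite.

Since $\gamma^2\|\nabla U^\lambda\|^2=2\gamma\theta U^\lambda$, convexity of $U^\lambda$ gives
\[
\|\Phi(x)-z\|^2\le\|x-z\|^2-2\gamma\{(1-\theta)U^\lambda(x)-U^\lambda(z)\}\,.
\]
Note that $(1-\theta)U^\lambda=U^{\lambda'}$. Integrating against an optimal coupling,
\[
W_2^2(\Phi_\#\mu,\pi^\lambda)\le W_2^2(\mu,\pi^\lambda)-2\gamma\{\mu(U^{\lambda'})-\pi^\lambda(U^\lambda)\}\,.
\]
The law $\mu$ is obtained from $\Phi_\#\mu$ by convolution with $\mathcal N(0,2\gamma\mathrm I)$. The evolution variational inequality for the heat flow \cite[Lemma 5]{DMM19} therefore reads
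\[
W_2^2(\mu,\pi^\lambda)\le W_2^2(\Phi_\#\mu,\pi^\lambda)-2\gamma\{H(\mu)-H(\pi^\lambda)\}\,.
\]
Adding the two inequalities gives $H(\mu)+\mu(U^{\lambda'})\le H(\pi^\lambda)+\pi^\lambda(U^\lambda)=-\log\mathcal Z_\lambda(\K)$, which is the first claim. Under H\ref{H2}, \eqref{eq:deriv} and Lemma~\ref{lem:tilt}-b) bound $\log(\mathcal Z_{\lambda'}(\K)/\mathcal Z_\lambda(\K))$ by $32d(\sqrt{\lambda'}-\sqrt\lambda)\le32\,\theta d\sqrt\lambda$.

\subsection{Proof of Proposition~\ref{prop:mixup}}\label{pf:mixup}

Let $\varphi$ be $1$-Lipschitz with $\pi(\varphi)=0$. The Donsker--Varadhan inequality, Lemma~\ref{lem:KL} and Proposition~\ref{prop:upper}-a) give
\[
a\,\pi^\lambda_\gamma(\varphi)\le\KL(\pi^\lambda_\gamma\,|\,\pi^{\lambda'})+\log\pi^{\lambda'}(\e^{a\varphi})\le C(1+d\sqrt\lambda)\,.
\]
This is the first claim.

For the second, we use the shift argument of \cite{FMTT18,AT23}. Run two chains from $x$ and $x'$ with the same noise. At each step, after applying $\Phi$, move the second chain towards the first by $\|x-x'\|/n$, or until they meet. As $\Phi$ is $1$-Lipschitz, they coincide at time $n$. The extra moves are predictable shifts of the noise, with total relative entropy at most $\|x-x'\|^2/(4\gamma n)$. By Pinsker's inequality,
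\[
\tv{\delta_xR_\gamma^n-\delta_{x'}R_\gamma^n}\le\|x-x'\|/\sqrt{2\gamma n}\,.
\]
It remains to integrate against an optimal coupling of $\mu$ and $\pi^\lambda_\gamma$.

\subsection{Proof of Proposition~\ref{prop:mixlow}}\label{pf:mixlow}

Under the uniform law on \eqref{eq:dynamic}, $u$ has density proportional to $u\Vol(\Sl_u)$, and $s$ is conditionally uniform on $[-u,u]$. By symmetry the covariance is $\operatorname{diag}(\sigma_y^2\mathrm I,\sigma_u^2,\sigma_s^2)$, and Lemma~\ref{lem:slices}-a) gives $\sigma_u,\sigma_s\in[c,C]$. As in Section~\ref{pf:lower}, we keep the coordinates and rescale the norm, and \eqref{eq:t} holds. The position of the origin plays no role.

Write $z=(y,u)$, $\M=\{z:0\le u\le m,\ y\in\Sl_u\}$ and $\mathsf I=[-m,m]$. Let $\nu$ be the regularised uniform law of $\M$ with parameter $\lambda'$. The function $g=m-u\circ P_\M$ is nonnegative and $C$-Lipschitz. Since $\K\subset\M\times\R$,
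\begin{equation}\label{eq:split}
P_\K(z,s)=(P_\M(z),s)\qquad\text{whenever}\quad|s|\le m-g(z)\,.
\end{equation}
We shall show that at equilibrium $g$ stays small for a long time, during which $s$ moves freely. The constant $c$ in $\theta\le c$ and a constant $c_1$ below are chosen small, and then the constant $C$ in $m\ge C\log(d/\gamma)$ is chosen large.

\paragraph{Step 1: the regularised laws.} Let $\M_*=\Q_*\times[m-1,m]\subset\M$ and $\M_j=\Sl^{(j)}\times[m-j,m-j+1]$. If $g(z)\in[j-1,j]$, then $P_\M(z)\in\M_j$, so $\dist(z,\M)\ge\dist(z,\M_j)$. For $\bar\lambda\in\{\lambda,\lambda'\}$, Lemma~\ref{lem:slices}-b) gives
\[
\int_{\{j-1\le g\le j\}}\e^{-\dist(z,\M)^2/(2\bar\lambda)}\,\dd z\le\e^{2-j/40}\mathcal Z_{\bar\lambda}(\M_*)\,.
\]
Hence $\nu(g^2)\le C$ and $\mathcal Z_{\bar\lambda}(\M)\le C\mathcal Z_{\bar\lambda}(\M_*)$. Since $\M_*\times[1-m,m-1]\subset\K\subset\M\times\mathsf I$,
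\begin{equation}\label{eq:compare}
c\,m\,\mathcal Z_{\bar\lambda}(\M)\le\mathcal Z_{\bar\lambda}(\K)\le\mathcal Z_{\bar\lambda}(\M\times\mathsf I)\le C\,m\,\mathcal Z_{\bar\lambda}(\M)\,.
\end{equation}
As $\dist(\cdot,\K)\ge\dist(\cdot,\M\times\mathsf I)$, it follows that the $z$-marginal of $\pi^{\lambda'}$ is at most $C\nu$.

Under $\nu$, the covariance of $P_\M(z)$ is diagonal, with equal entries in the $y$ block. It is bounded by $C\,\mathrm I$, because $\Sl_u\subset2\sqrt k\,\B$ and $\nu(g^2)\le C$. Integration by parts gives $\nu(\ps v{z-P_\M(z)}^2)\le\lambda'$ for every unit vector $v$. So $\Cov(\nu)\preceq C\,\mathrm I$, and $\CP(\nu)\le C$ by \ref{F1}.

\paragraph{Step 2: the invariant laws.} Let $\nu_1$ be the $z$-marginal of $\pi^\lambda_\gamma$. Let $\bar R$ be the MYULA kernel for $\M$ with parameters $(\lambda,\gamma)$, and let $\nu_2$ be its invariant law. Recall that $d\sqrt\lambda\le Cm$. Lemma~\ref{lem:KL} for $\K$ and the bound on the marginal of $\pi^{\lambda'}$ give $\KL(\nu_1|\nu)\le C(1+\theta m)$. Lemma~\ref{lem:KL} for $\M$, combined with \eqref{eq:compare}, gives the same bound for $\KL(\nu_2|\nu)$. By \ref{F3} and the Donsker--Varadhan inequality,
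\begin{equation}\label{eq:close}
W_1(\nu_1,\nu)+W_1(\nu_2,\nu)\le C(1+\theta m)\,.
\end{equation}
In particular $\pi^\lambda_\gamma(g)\le m/8$, whereas $\pi(g)\ge m-C$. This proves that $W_1(\pi,\pi^\lambda_\gamma)\ge cm$.

The kernel $\bar R$ does not increase $W_1$, so $W_1(\nu\bar R^i,\nu)\le2W_1(\nu_2,\nu)$. Therefore $\nu\bar R^i(g)\le m/8$ for all $i\ge0$.

\paragraph{Step 3: trajectories.} Let $(X_i)$ be the chain for $\K$, started from $X_0=(z_0,s_0)\sim\pi^\lambda_\gamma$. Let $z_0'\sim\nu$ be optimally coupled with $z_0$, independently of the noise. Let $(z_i)$ and $(z'_i)$ be the $\bar R$-chains started from $z_0$ and $z_0'$, both driven by the $z$-component of the noise of $(X_i)$. Let $\xi_i$ be the $s$-coordinate of $\sqrt{2\gamma}(Z_1+\dots+Z_i)$. Set
\[
L=\log(d/\gamma)\,,\qquad n_*=\lfloor c_1m^2/(\gamma L)\rfloor\le\e^{2L}\,.
\]
The variable $g(z_i')$ has mean at most $m/8$. It is $C$-Lipschitz in $z_0'$ and $C\sqrt{\gamma i}$-Lipschitz in $(Z_1,\dots,Z_i)$. We apply \ref{F3} to its conditional mean given $z_0'$, and Gaussian concentration to the remainder. For $i\le n_*$ this gives
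\[
\PP\big(g(z_i')>m/4\big)\le3\e^{-cm}+\e^{-cm^2/(\gamma n_*)}\le4\e^{-10L}\,.
\]
Moreover $\|z_i-z_i'\|\le\|z_0-z_0'\|$ for all $i$. A union bound, \eqref{eq:close} with Markov's inequality, and Kolmogorov's inequality now show that the event
\[
\mathcal G=\{g(z_i)\le m/2\text{ and }|\xi_i|\le m/4\text{ for all }i\le n_*\}
\]
has probability at least $3/4$. On $\mathcal G\cap\{|s_0|\le m/4\}$, \eqref{eq:split} and induction give $X_i=(z_i,s_0+\xi_i)$ for all $i\le n_*$.

The variable $\xi_{n_*}$ is Gaussian and independent of $s_0$. Choose $b=c\sqrt{\gamma n_*}\le m/4$, with $c$ so small that $\PP(|s_0+\xi_{n_*}|\le b)\le1/4$. By stationarity,
\[
\pi^\lambda_\gamma(|s|\le b)\le\PP(\mathcal G^c)+\pi^\lambda_\gamma(|s|>m/4)+1/4\le1/2+\pi^\lambda_\gamma(|s|>b)\,.
\]
Hence $\pi^\lambda_\gamma(|s|>b)\ge1/4$.

\paragraph{Step 4: conclusion.} The map $\Phi$ is $1$-Lipschitz and commutes with the reflection $s\mapsto-s$, so it does not increase $|s|$. Thus $\pi R_\gamma^n(s^2)\le C(1+\gamma n)$, and
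\[
\pi R_\gamma^n(|s|>b)\le C(1+\gamma n)/b^2\le C(1+\gamma n)L/m^2\,.
\]
For $n\le cm^2/(\gamma L)$ and $m\ge CL$, the right-hand side is at most $1/8$. The total variation distance is then at least $2(1/4-1/8)=1/4$.

\subsection{Proof of Theorem~\ref{thm:mixing}}\label{pf:mixing}

a) If $\mu\le4\pi$, then $W_1(\mu,\pi)\le4\,\CP(\pi)^{1/2}\le C$. The claim follows from Proposition~\ref{prop:mixup}.

b) Let $d'=\lfloor(d-1)/\log_2d\rfloor$. Take the product of the bodies $\K_{d',m}$ over all powers of two with $2\le m\le(d'-2)/8$. Its dimension is at most $d-1$. Complete it to dimension $d$ with factors $[-\sqrt3,\sqrt3]$. The result is isotropic, and MYULA acts independently on the factors.

Consider first a factor $[-\sqrt3,\sqrt3]$, with coordinate $x$. Let $b=\sqrt3/2$, and start from $\pi(\,\cdot\mid x\ge b)\le4\pi$. On this factor, $\Phi(x)\ge\min(x,b)$. If $x_n\le0$ and $j<n$ is the last time at which $x_j\ge b$, then the noise accumulated between times $j$ and $n$ is at most $-b$. By Kolmogorov's inequality, $\PP(x_n\le0)\le8\gamma n/3$. The invariant law gives mass $1/2$ to $\{x\le0\}$, so
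\begin{equation}\label{eq:trivial}
\nmix\ge1/(10\gamma)\,.
\end{equation}

Let $L=\log(d/\gamma)$. If $d^2\lambda\le CL^4$, the first bound in b) follows from \eqref{eq:trivial}. Otherwise, provided $C$ is large enough, the largest power of two $m\le c_0(d'-2)\sqrt\lambda$ satisfies the hypotheses of Proposition~\ref{prop:mixlow} in dimension $d'$. Starting from $\pi$ and looking at the factor $\K_{d',m}$, we get $\nmix\ge cm^2/(\gamma L)\ge cd^2\lambda/(\gamma L^3)$. This proves the first bound in this case as well.

For the second bound, note that $\gamma\mapsto\gamma\log^4(d/\gamma)$ is increasing on $(0,\e^{-4}]$. Put $\bar\lambda=\max(\lambda,d^{-2})$. Then $\gamma\le c\bar\lambda$, so $\gamma L^4\le C\bar\lambda\log^4d$, while $1+d^2\lambda\ge d^2\bar\lambda$.

\end{document}
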